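# THE OPTIMAL RATIO–REGRET TRADE-OFF FOR ONLINE REUSABLE RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform with a reusable budget $B$ receives one adversarial request per round, with demand at most $x_{\max}$ and duration at most $\lambda$. Let $k=\lfloor B/x_{\max}\rfloor$ and $\kappa=\lambda/k$. Earlier algorithms for this model have competitive ratio $O(\kappa)$, with a regret bound that is sublinear only if $\lambda$ grows with the horizon. We determine the trade-off between ratio and regret to first order. Suppose that revenues vary by a factor $F\le\infty$ and that an additive loss $\varepsilon f_{\max}$ per round is allowed, and put $\Gamma=\min\{\kappa F,1/\varepsilon\}$. For equal demands, the optimal randomized ratio is $\Psi\pm O(\log(\Psi+2))$, where $\Psi=\kappa(1-\Gamma^{-1/\kappa})$. This holds uniformly in all parameters. Arbitrary demands cost a factor $1+O(1/k)$, and never more than 4. For equal demands, we also determine the optimal deterministic ratio up to a constant factor. Finally, we extend the upper bounds to flexible allocations with only a constant-factor loss.

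## 1 INTRODUCTION

A provider that rents out processors or equipment gets its capacity back after every job. Accepting a job is nevertheless risky, because it may block a more valuable job or a whole sequence of shorter ones. Competitive analysis measures this risk without assuming anything about future demand.

The paper *Online Reusable Resource Allocation with Adversarial Requests* (Anonymous, n.d.), which we call ORRA, studies this problem with one request in each of $T$ rounds. Its main results give competitive ratios of two to four times $\lambda_{\max}x_{\max}/B$, where the parameter $\lambda_{\max}$ bounds the durations. Their regret bounds are of order $T/\sqrt{\lambda_{\max}}$. For a fixed budget, regret $T^{1-\gamma/2}$ therefore comes with a ratio of order $T^\gamma$. Its lower bound for these ratios concerns only the non-reusable case. We ask which combinations of ratio and regret are achievable.

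**Our results and techniques.** We consider guarantees of the form
$$\mathrm{OPT}\le \alpha\,\mathbb E[\mathrm{ALG}]+\varepsilon f_{\max}T .$$
We first observe that, for unrestricted revenues, the optimal asymptotic ratio is exactly $\kappa$, and that it is attained with zero regret (Theorem 1). Our main result (Theorems 2 and 3) shows how much smaller the optimal ratio $\alpha^\star$ becomes when the revenue range is bounded or some loss is allowed:
$$\Psi-O(\ln(\Psi+2))\;\le\;\alpha^\star\;\le\;c\,\Psi+O(\ln(\Psi+2)),\qquad \Psi=\kappa\big(1-\Gamma^{-1/\kappa}\big).$$
The hidden constants are absolute. For equal demands $c=1$. For arbitrary demands, $c=k/(k-1)$ if $k\ge2$ and $c=4$ if $k=1$.

Since $\Psi\le\min\{\kappa,\ln\Gamma\}$, the dependence on $\kappa$ drops from linear to logarithmic when $F$ is bounded. As $\Psi\to\infty$, the leading constant is sharp for equal demands at every capacity. It is also sharp for arbitrary demands if $x_{\max}/B\to0$ at any rate.

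Our algorithm gives a separate price to every unit of capacity in every round. A request scales up the prices of the cheapest units it could use until their total equals its revenue. Its acceptance probability is proportional to the relative increase. Two applications of Jensen's inequality bound the resulting load and produce the formula for $\Psi$. The lower bound uses a martingale of prices on a moving window. This construction extracts the term $\ln\kappa$, with coefficient one, even when all revenues are equal.

For deterministic algorithms and equal demands, the optimal ratio is $\Theta(\min\{\kappa,k,\ln\Gamma\}\,\Gamma^{1/k})$ (Theorem 4). Hence randomization is essential at small capacities. For flexible allocations we obtain ratio $O(\Psi)$ (Theorem 5), without the factor $\log x_{\max}$ lost by the reduction in ORRA.

## 2 RELATED WORK

For non-reusable resources, Balseiro & Gur (2019) and Balseiro et al. (2023) identify $Tx_{\max}/B$ as the optimal asymptotic ratio when the budget is proportional to the horizon. Bounded price ranges are classical in one-way trading (El-Yaniv et al., 2001), where geometric price ladders and expressions resembling $\Psi$ arise for a known number of days. Lorenz et al. (2009) treat $k$ indivisible units, and Wang et al. (2025) treat rate limits. We borrow from CR-Pursuit (Lin et al., 2019) the principle of selling just enough to pay for the growth of a benchmark.

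Exponential prices for admission control are due to Awerbuch et al. (1993), and our Algorithm 2 is a variant of their method. Selecting an overbooked set and thinning it at random is a known technique in call control (Leonardi et al., 2001). Our rounding applies First Fit for dynamic bin packing (Coffman et al., 1983) to a continuum of bins.

For reusable resources, logarithmic bounds go back to Lipton & Tomkins (1994) and Garofalakis et al. (2002). Recent bounds are stated in terms of the range $R$ of revenue densities and the range $D$ of durations. Sun et al. (2022) obtain $O(\log(RD))$ for demands of size $O(B/\log(RD))$. For unit demands and large capacity, Ekbatani et al. (2025) obtain $\ln(RD)+O(\ln\ln(RD))$, and Chen et al. (2026) extend this to locally bounded rewards. For unit demands and any capacity, Nekouyan et al. (2025) obtain $1+\ln F$ when durations are equal, and an order-optimal ratio when revenue equals duration.

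These recent models allow bursts of arrivals, and several allow many servers, so our results do not subsume them. In the model of ORRA with unit demands, however, $R=\lambda F$ and $D=\lambda$, so the leading term $\ln(RD)$ equals $\ln(\lambda^2F)$. We show that the correct leading term is $\Psi\le\ln(\lambda F/k)$, at every capacity. The pricing-expert ratios of ORRA are of order $\kappa$ times a logarithm, or a product of three logarithms.

## 3 PROBLEM STATEMENT AND PRELIMINARY

**Problem setup.** In round $t\in[T]$ the platform sees a request $(f_t,x_t,\lambda_t)$ and irrevocably accepts or rejects it. Here
$$0<x_t\le x_{\max}\le B,\qquad \lambda_t\in\{1,\dots,\lambda\},\qquad f_t\in\{0\}\cup[f_{\min},f_{\max}].$$
The bounds are known, and $f_{\min}=0$ is allowed. A request with $f_t=0$ is *null*. Demands are *equal* if $x_t=x_{\max}$ for all $t$.

An accepted request is active during $I_t=\{t,\dots,t+\lambda_t-1\}\cap[T]$. A set $S$ of requests is feasible if its active demand is at most $B$ in every round. We write $f(S)$ for its revenue, $\mathrm{OPT}$ for the largest feasible revenue, and $\mathrm{ALG}$ for the platform's revenue. Jobs start immediately, so a request that fits in the current round fits throughout its interval.

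**The performance measure.** An algorithm is *$(\alpha,\varepsilon)$-competitive* if, uniformly over request sequences fixed in advance,
$$\mathrm{OPT}\le\alpha\,\mathbb E[\mathrm{ALG}]+\varepsilon f_{\max}T+o(T).\tag{1}$$
For a given $\varepsilon\ge0$, let $\alpha^\star$ and $\alpha^\star_{\det}$ be the infima of $\alpha$ over randomized and deterministic algorithms. Our lower bounds fix the other parameters and let $T\to\infty$. All our algorithms satisfy (1) *without* the $o(T)$ term, so their parameters may depend on $T$. In particular, one may take $\lambda=T$ if no duration bound is known.

Define
$$k=\Big\lfloor \frac{B}{x_{\max}}\Big\rfloor,\qquad \kappa=\frac\lambda k,\qquad F=\frac{f_{\max}}{f_{\min}},\qquad \Gamma=\min\Big\{\kappa F,\frac1\varepsilon\Big\}.$$
Note that $\lambda x_{\max}\le\kappa B$. We assume $\lambda>k$, since otherwise every request can be accepted. Except in Theorem 1, we assume $2\le\Gamma<\infty$. The constant $c$ is as in Section 1.

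Put $\psi_a(y)=a(1-e^{-y/a})$, so that $\Psi=\psi_\kappa(\ln\Gamma)$. For $a>0$ and $y\ge0$, both partial derivatives of $\psi_a(y)$ lie in $[0,1]$, and
$$(1-1/e)\min\{a,y\}\le\psi_a(y)\le\min\{a,y\},\qquad \psi_a(y)\ge y-\frac{y^2}{2a}.\tag{2}$$

**The initial price.** Our price-based algorithms take a parameter $\delta\in(0,1/2]$ and start from the unit price $p_0=\delta f_{\max}/(B\Gamma)$. Every feasible set $S$ of non-null requests satisfies
$$p_0\sum_{t\in S}x_t|I_t|\le\delta\big(f(S)+\varepsilon f_{\max}T\big).\tag{3}$$
Indeed, if $\Gamma=\kappa F$, then $p_0x_t|I_t|\le p_0\kappa B=\delta f_{\min}$ for each $t$. If $\Gamma=1/\varepsilon$, the left side is at most $p_0BT=\delta\varepsilon f_{\max}T$.

## 4 RANDOMIZED ALGORITHMS

We begin with the endpoint $\Gamma=\infty$ and then treat the whole trade-off.

### 4.1 CYCLIC ALLOCATION ALGORITHM

Draw $\xi$ uniformly from $\{0,\dots,\lambda-1\}$, and accept request $t$ exactly when $(t+\xi)\bmod\lambda<k$.

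**Theorem 1.** *The cyclic algorithm is feasible and satisfies $\mathrm{OPT}\le\kappa\,\mathbb E[\mathrm{ALG}]$. If $f_{\min}=0$ and $\varepsilon=0$, then $\alpha^\star=\kappa$.*

The proof is in Appendix A.1. Since $\kappa<2\lambda x_{\max}/B$, this already improves the ratio in Theorem 2 of ORRA and removes its regret.

### 4.2 PRICE-PROFILE ALLOCATION ALGORITHM

For each round $\tau$ we keep a nondecreasing step function $p_\tau:[0,B)\to(0,\infty)$, which lists the prices of the capacity in that round. Its *excess* is $E_\tau=\int_0^B(p_\tau-p_0)$. If demands are equal, we first replace $B$ by $kx_{\max}$, which does not change the feasible sets.

The only random choice is a seed $\omega$. The algorithm computes the set $\Omega_t$ of all seeds under which it accepts request $t$.

---

**Algorithm 1** Price-Profile Allocation

**Input:** $\delta$. Set $A=\psi_\kappa(\ln(1+\Gamma/\delta^2))$, $W=cA+2$, and $p_\tau\equiv p_0$ for all $\tau\in[T]$. Draw $\omega$ uniformly from $[0,W)$.

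**For** $t=1,\dots,T$:

1. If $f_t\le\delta E_t$, *skip* the request: set $z_t=0$ and $\Omega_t=\emptyset$, and go to the next round.
2. Compute $C_t=\sum_{\tau\in I_t}\int_0^{x_t}p_\tau$, the multiplier $\gamma_t=\max\{1,f_t/C_t\}$, and the weight $z_t=1-1/\gamma_t$.
3. For each $\tau\in I_t$, multiply $p_\tau$ by $\gamma_t$ on $[0,x_t)$, and sort its pieces into nondecreasing order.
4. Call a seed $\omega'$ *blocked* if $x_t+\sum_{s<t:\,t\in I_s}x_s\,\mathbb I\{\omega'\in\Omega_s\}>B$. Let $\Omega_t$ be the leftmost set of unblocked seeds of measure $z_t$.
5. Accept the request if $\omega\in\Omega_t$.

---

Each round adds at most one piece to each profile and one breakpoint to the seed interval. The algorithm therefore uses polynomially many arithmetic operations.

**Theorem 2.** *With $\delta=1/(\Psi+2)$, Algorithm 1 is well defined and feasible. For every $T$ and every request sequence,*
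$$\mathrm{OPT}\le\alpha\,\mathbb E[\mathrm{ALG}]+\varepsilon f_{\max}T,\qquad \alpha\le c\big(\Psi+2\ln(\Psi+2)\big)+O(1).$$

The proof is in Appendix A.2. No lower bound on demands is needed, and a single request may ask for the whole budget.

### 4.3 A MATCHING LOWER BOUND

**Theorem 3.** *There is an absolute constant $C$ such that, for every $k$ and even with equal demands,*
$$\alpha^\star\ge\max\{1/2,\ \Psi-C\ln(\Psi+2)\}.$$

The proof is in Appendix A.3. Together, Theorems 2 and 3 give $\alpha^\star=\Theta(\min\{\kappa,\ln\Gamma\})$ for arbitrary demands.

**Trade-off between ratio and regret.** For unrestricted revenues, the equation $\alpha=\Psi$ reads $\varepsilon=(1-\alpha/\kappa)^\kappa\le e^{-\alpha}$. The additive loss thus decays exponentially in the ratio, whereas the bound in ORRA decays polynomially. For example, $\lambda=T$ and $\varepsilon=1/T$ give
$$\mathrm{OPT}\le(c+o(1))\ln T\cdot\mathbb E[\mathrm{ALG}]+f_{\max}$$
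without any information about durations. For this case ORRA gives ratio $Tx_{\max}/B$ and regret of order $\sqrt T$.

## 5 DETERMINISTIC ALGORITHMS

We use two deterministic rules. The first keeps one scalar price per round. With Section 6 in mind, we state it for requests that are finite menus of options $(f,x,d)$, each consisting of a revenue, a demand and a duration within the ranges of Section 3. An ordinary request is a menu with one option.

---

**Algorithm 2** Scalar-Price Selection

**Input:** $\delta$ and $\beta\ge1$. Set $\pi_\tau=p_0$ for all $\tau\in[T]$.

**For** $t=1,\dots,T$:

1. If every option has $f\le\delta B(\pi_t-p_0)$, skip the request.
2. Otherwise find an option maximizing the surplus $f-x\sum_{\tau\in I}\pi_\tau$, where $I$ is its set of active rounds.
3. If this surplus is positive, select the option and multiply $\pi_\tau$ by $1+\beta x/B$ for all $\tau\in I$.

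---

The second rule is a *decaying threshold*. Set $\theta_0=f_{\max}/(2\Gamma)$, $\sigma=e^{-1/\kappa}$, $q=e(2\Gamma)^{1/k}$ and $u_1=0$. The decisions and updates are
$$a_t=\mathbb I\{f_t>\theta_0+u_t\},\qquad u_{t+1}=\sigma\big(u_t+(q-1)a_tf_t\big).\tag{4}$$

**Theorem 4.** *For equal demands,*
$$\alpha^\star_{\det}=\Theta\big(\min\{\kappa,k,\ln\Gamma\}\,\Gamma^{1/k}\big).$$
*For arbitrary demands, $\alpha^\star_{\det}\le4e\kappa\Gamma^{1/k}$. If $k\ge2$, then also $\alpha^\star_{\det}=O(\min\{k,\ln\Gamma\}\,\Gamma^{1/(k-1)})$.*

The proof is in Appendix B. In the normalization of ORRA, rule (4) can be tuned for any $\alpha\ge8e\kappa$ to give
$$\frac1\alpha\mathrm{OPT}-\mathrm{ALG}\le\frac{f_{\max}T}{\alpha}\Big(\frac{4e\kappa}{\alpha}\Big)^k.$$
The regret per round decays as $\alpha^{-(k+1)}$, and this exponent is optimal for unrestricted revenues. The deterministic Theorem 3 of ORRA gives decay $\alpha^{-1/2}$.

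## 6 FLEXIBLE REUSABLE RESOURCE ALLOCATION

Now let each request be a menu. Both the platform and the offline optimum may use at most one option from each menu. The flexible model of ORRA corresponds to the options $(f_t,x,\lambda_t(x))$. It suffices to list the least allocation achieving each duration, which we assume is attained. Menus also allow the revenue to depend on the allocation.

**Theorem 5.** *With menus, there is a randomized $(\alpha,\varepsilon)$-competitive algorithm with*
$$\alpha\le\min\Big\{\kappa,\ c\Big(1+\frac1{2k}\Big)\big(\ln\Gamma+2\ln(\ln\Gamma+2)\big)+O(1)\Big\}=O(\Psi).$$

The proof is in Appendix C. One-option menus are a special case, so Theorem 3 shows that this order is optimal for menus. ORRA proves that fixing one allocation size for all jobs loses a factor $\Omega(\log x_{\max})$. We avoid this loss by choosing the size job by job.

## 7 CONCLUSION

The single expression $\kappa(1-\Gamma^{-1/\kappa})$ governs the optimal randomized ratio, from the logarithmic regime to the linear one. Three gaps remain. The leading constant is undetermined for unequal demands with bounded $k$. Our bound for menus is tight only up to a constant factor in general. For unequal demands, the deterministic bounds do not match in every regime.

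## A PROOFS FOR RESULTS IN SECTION 4

Both randomized lower bounds use the following lemma. A *slot* is a round or a group of consecutive rounds, and each request covers an interval of slots.

**Lemma 1.** *Suppose that every feasible set covers each slot at most $k$ times. Let the requests be generated by a bounded number of coin flips, independent of the algorithm. Suppose that each slot $\tau$ has a nonnegative price $P_\tau$ that is a martingale with respect to these flips. Suppose also that each request, when offered, has revenue at most the total current price of its slots. Then $\mathbb E[\mathrm{ALG}]\le kZ$, where $Z$ is the sum of the initial prices.*

*Proof.* Condition on the algorithm's randomness, and let $P^{\mathrm{fin}}_\tau$ be the final prices. The decision $a_t\in\{0,1\}$ depends only on flips made before request $t$ is offered. The martingale property therefore gives
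$$\mathbb E[a_tf_t]\le\mathbb E\Big[a_t\sum_{\tau\text{ covered by }t}P^{\mathrm{fin}}_\tau\Big].$$
Summing over $t$ and using feasibility yields $\mathbb E[\mathrm{ALG}]\le k\sum_\tau\mathbb E[P^{\mathrm{fin}}_\tau]=kZ$. $\square$

**Ladders.** Let $m\ge1$, $H\ge1$ and $r=H^{1/m}$. An *$(m,H)$-ladder* on the slots $[t,u]$, where $u=t+m$, starts with $P_u=1$. For $j=0,\dots,m$, as long as $P_u>0$, it offers in slot $t+j$ a job with interval $[t+j,u]$ and value $P_u=r^j$. After each offer with $j<m$, it multiplies $P_u$ by $r$ with probability $1/r$, and otherwise sets $P_u=0$. Thus $P_u$ is a martingale. The last job offered has expected value
$$\sum_{j<m}r^{-j}(1-1/r)\,r^j+1=1+\psi_m(\ln H).\tag{5}$$

### A.1 PROOF OF THEOREM 1

The cyclic algorithm accepts at most $k$ requests in any $\lambda$ consecutive rounds, so it is feasible. It accepts each request with probability $1/\kappa$, so $\kappa\,\mathbb E[\mathrm{ALG}]=\sum_tf_t\ge\mathrm{OPT}$.

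For the lower bound, fix $H\ge1$ and scale revenues so that $f_{\max}=H$. Take slots to be rounds, and run an independent $(\lambda-1,H)$-ladder with demands $x_{\max}$ in each block of $\lambda$ rounds. The last slot of each block has initial price 1, and all other slots have price 0. By Lemma 1, any algorithm earns at most $k$ per block in expectation. By (5), the optimum earns at least $1+\psi_{\lambda-1}(\ln H)$ per block, and this tends to $\lambda$ as $H\to\infty$. Hence $\alpha^\star\ge\lambda/k$. $\square$

### A.2 PROOF OF THEOREM 2

Steps 1–3 of Algorithm 1 do not depend on the seed. Let $V=\sum_tz_tf_t$.

**Step 1: The weighted revenue covers the optimum.** An unskipped request $t$ increases $\sum_\tau E_\tau$ by $(\gamma_t-1)C_t=z_tf_t$. Hence the final excesses satisfy $\sum_\tau E^{\mathrm{fin}}_\tau=V$.

Let $S$ be an optimal set of non-null requests, and let $S'$ be its unskipped part. Excesses never decrease, and only one request arrives per round. Therefore
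$$f(S\setminus S')\le\delta\sum_tE^{\mathrm{fin}}_t=\delta V.$$

For $t\in S'$ and $\tau\in I_t$, put $b_{t,\tau}=\gamma_t\int_0^{x_t}p_\tau$, using the profile just before round $t$. Then $\sum_{\tau\in I_t}b_{t,\tau}=\gamma_tC_t\ge f_t$.

Fix $\tau$. Let $U$ be the set of requests $t\in S'$ with $\tau\in I_t$ that have been processed so far, and let $X=\sum_{t\in U}x_t$. We claim that at all times
$$\sum_{t\in U}b_{t,\tau}\le\int_{B-X}^Bp_\tau.\tag{6}$$
The right side is the largest integral of $p_\tau$ over a set of measure $X$. For fixed $X$, it cannot decrease under an update. When a request $t$ joins $U$, feasibility of $S$ gives $X+x_t\le B$, so $[0,x_t)$ and $[B-X,B)$ are disjoint. After the multiplication and before sorting, the integral over their union equals the old right side plus $b_{t,\tau}$. The union has measure $X+x_t$, so (6) follows by induction.

Since $p_\tau\ge p_0$, the right side of (6) is at most $E_\tau+p_0X$. Summing over $\tau$ at the end gives $f(S')\le V+p_0\sum_{t\in S}x_t|I_t|$. By (3),
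$$\mathrm{OPT}\le(1+\delta)V+\delta(\mathrm{OPT}+\varepsilon f_{\max}T).$$
As $\delta\le1/2$, this implies
$$\mathrm{OPT}\le\frac{1+\delta}{1-\delta}\,V+\varepsilon f_{\max}T.\tag{7}$$

**Step 2: Bounding the weighted load.** Suppose request $t$ is not skipped, and consider the state just before it is processed. All sums in this step run over $s<t$ with $t\in I_s$. We claim that
$$Y:=\sum_s x_sz_s\le AB.\tag{8}$$
Set $\gamma_s=1$ for skipped requests. Request $s$ increased $\int_0^B\ln p_t$ by exactly $x_s\ln\gamma_s$. Also $E_t<f_{\max}/\delta$, because $t$ is not skipped. By concavity of the logarithm,
$$\sum_sx_s\ln\gamma_s=\int_0^B\ln\frac{p_t}{p_0}\le B\ln\Big(1+\frac{E_t}{Bp_0}\Big)\le B\ln\Big(1+\frac{\Gamma}{\delta^2}\Big).$$
The numbers $x_s/(\kappa B)$ sum to at most 1. Apply Jensen's inequality to the concave function $y\mapsto1-e^{-y}$ with these weights at the points $\ln\gamma_s$, and with the remaining weight at 0. This gives
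$$\frac{Y}{\kappa B}=\sum_s\frac{x_s}{\kappa B}\big(1-e^{-\ln\gamma_s}\big)\le1-\exp\Big(-\frac{\ln(1+\Gamma/\delta^2)}{\kappa}\Big)=\frac A\kappa ,$$
which is (8).

**Step 3: There are enough unblocked seeds.** We show by induction on $t$ that $\Omega_t$ exists. The *load* of a seed is the active demand in round $t$ of the earlier requests accepted under it. By induction and (8), the loads integrate to at most $AB$. Since $z_t\le1$, it suffices to find unblocked seeds of measure 1.

- *Equal demands.* A blocked seed has load $B$, so the blocked seeds have measure at most $A=W-2$.
- *Arbitrary demands, $k\ge2$.* A blocked seed has load above $B-x_{\max}\ge B(1-1/k)$. The blocked seeds have measure at most $Ak/(k-1)=W-2$.
- *Arbitrary demands, $k=1$.* Seeds with load above $B/2$ have measure at most $2A$. A request with demand at most $B/2$ is blocked only on such seeds, so the leftmost rule always places it inside $[0,2A+1)$. Seeds in $[2A+1,4A+2)$ therefore carry only demands above $B/2$. Any of them that is blocked has load above $B/2$, so a set of measure at least 1 is unblocked for every request.

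**Step 4: Final bound.** Requests are accepted only on unblocked seeds, so every run is feasible. Moreover $\mathbb E[\mathrm{ALG}]=V/W$. By (7), the guarantee holds with
$$\alpha=\frac{1+\delta}{1-\delta}\,W=\Big(1+\frac{2}{\Psi+1}\Big)(cA+2).$$
Since $1+\Gamma/\delta^2\le\Gamma(1+\delta^{-2})$ and $\psi_\kappa$ is increasing and 1-Lipschitz, we have $A\le\Psi+\ln(1+(\Psi+2)^2)$. The stated bound follows. $\square$

### A.3 PROOF OF THEOREM 3

Consider an $(\alpha,\varepsilon)$-competitive algorithm. Unit-duration requests of revenue $f_{\max}$ show that $\alpha\ge1-\varepsilon\ge1/2$. By choosing $C$ large, we may assume that $\Psi$ exceeds a sufficiently large absolute constant. Then so do $\kappa$ and $L:=\ln\Gamma$. Put
$$\kappa'=\min\{\kappa,\Gamma\},\qquad n=\lfloor\kappa'\rfloor,\qquad H=\Gamma/\kappa'\in[1,F].\tag{9}$$
Scale revenues so that $f_{\max}=H$. Then all values in $[1,H]$ are admissible, and $\varepsilon f_{\max}\le H/\Gamma\le1/n$.

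Let each slot consist of $k$ rounds. We offer at most one *job* per slot. Its interval starts in that slot and contains at most $n$ slots. The job is presented as $k$ requests, one in each round of the slot. Each has demand $x_{\max}$, has the job's value as its revenue, and lasts until the end of the job's interval. All other requests are null.

Durations are at most $nk\le\lambda$. A request is active in the last round of every slot it covers, so feasible sets cover each slot at most $k$ times. The optimum earns at least $k$ times the value of any family of disjoint jobs.

**Case 1: $n\le L^6$.** Here $\kappa'<L^6+1<\Gamma$, so $\kappa'=\kappa$. Run independent $(n-1,H)$-ladders in consecutive blocks of $n$ slots. Per block, the algorithm earns at most $k$ in expectation, the optimum earns at least $k(1+\psi_{n-1}(\ln H))$, and the allowed loss is at most $k$. Therefore
$$\alpha\ge\psi_{n-1}(L-\ln\kappa)\ge\Psi-\ln\kappa-2.$$
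Since $\kappa\le\min\{\kappa,L\}^6+1$, inequality (2) gives $\ln\kappa=O(\ln\Psi)$, as required.

**Case 2: $n>L^6$.** Set
$$m=h=\lceil L^2\rceil,\qquad w=\frac1{n-m},\qquad \eta=L^{-5},\qquad q=(\eta/w)^{1/h}>1.$$
There are $N+n$ slots, each with initial price $w$. Thus $Z=w(N+n)$ and $T=k(N+n)$. We will let $N\to\infty$.

**Step 1: The request process.** A clock $t$ starts at 1, and the process stops when $t>N$. Call $u=t+m$ the *front*. Each move is of one of two kinds.

- *Bet* (if $P_u<\eta$). Let $u'$ be the least index with $P_u+\dots+P_{u'}\ge1$. We say that the slots $u,\dots,u'$ are *staked*. Offer a job with interval $[t,u']$ and value 1. With probability $1/q$ the bet is won: multiply the staked prices by $q$ and move the clock to $t+1$. Otherwise it is lost: set them to 0 and move the clock to $u'+1$.
- *Payout* (if $P_u=\eta$). With probability $1-\eta$, set $P_u=0$ and move the clock to $t+1$. Otherwise set $P_u=1$, run an $(m,H)$-ladder on $[t,u]$, and move the clock to $u+1$.

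By induction, before every move the prices from the front onward are nonincreasing and belong to $\{w,wq,\dots,wq^h=\eta\}$. Consequently $u'$ exists and $u'\le u+(n-m)-1=t+n-1$. By minimality of $u'$, the total price staked in a bet lies in $[1,1+\eta]$.

Every price is a martingale, and no job is worth more than the price of its interval. Lemma 1 gives $\mathbb E[\mathrm{ALG}]\le kZ$.

**Step 2: Counting bets.** Let $J$ be the expected number of bets and $G$ the expected number of ladders. For $0\le i\le h$, define
$$M_i=wq^i\,\mathbb E\big[\#\{\text{slots staked in at least $i$ won bets}\}\big].$$
A slot staked for the $i$-th time has won $i-1$ bets, has price $wq^{i-1}$, and wins again with probability $1/q$. Hence, for $i\ge1$, $M_i$ is the expected total price of all $i$-th stakes, and $Z=M_0\ge M_1\ge\dots\ge M_h$.

Each payout uses a different slot that has won $h$ bets, and starts a ladder with probability $\eta$. Thus $G\le M_h\le Z$. No slot is staked more than $h$ times, so the expected total stake is $\sum_{i=1}^hM_i\in[hG,hZ]$. It follows that
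$$\frac{hG}{1+\eta}\le J\le hZ.\tag{10}$$

**Step 3: Almost all of the initial price is paid out.** The final prices have expected sum $Z$. Slots staked in a lost bet contribute 0. Payout slots contribute $G$ in expectation, because each ladder starts at price 1. Every other slot has final price at most $\eta$ and is one of the following:

- the front of a won bet;
- one of the $m$ slots that the front passes over after a lost bet or a ladder;
- one of the first $m$ slots, or a slot at or beyond the final front.

There are at most $n$ slots of the last kind. Therefore $Z\le G+m\eta(J+G)+n$, and (10) gives
$$G\ge Z\big(1-m\eta(h+1)\big)-n=Z\big(1-O(1/L)\big)-n.\tag{11}$$

**Step 4: The offline revenue.** Take the job of every lost bet and the last job of every ladder. These jobs are disjoint, since the clock moves past the end of each one. By (5) and (10),
$$\frac{\mathbb E[\mathrm{OPT}]}k\ge\Big(1-\frac1q\Big)J+\big(1+\psi_m(\ln H)\big)G\ge\frac{G}{1+\eta}\Big(\psi_h\big(\ln\tfrac\eta w\big)+\psi_m(\ln H)+1\Big).$$
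Both logarithms lie in $[0,L]$, and $m=h\ge L^2$. By (2) and $n-m\ge\kappa'/2$, the last bracket is at least
$$\ln(\eta H/w)\ge L-5\ln L-\ln2.$$
The allowed loss is $\varepsilon f_{\max}T\le k(N+n)/n\le kZ$. Average (1) over the process, divide by $kZ$, apply (11), and let $N\to\infty$. We obtain
$$\alpha\ge L-5\ln L-O(1)\ge\Psi-5\ln\Psi-O(1).$$
The last inequality holds because $L\ge\Psi$ and $y-5\ln y$ is increasing for $y\ge5$. $\square$

## B PROOFS FOR RESULTS IN SECTION 5

**Lemma 2.** *Let $V$ be the total revenue of the options selected by Algorithm 2. Then*
$$\mathrm{OPT}\le\frac{1+\delta}{1-\delta}\,\beta V+\varepsilon f_{\max}T.$$
*If an option is selected in round $t$, the total demand $Y$ of earlier selected options active in round $t$ satisfies*
$$(1+\beta x_{\max}/B)^{Y/x_{\max}}<1+\Gamma/\delta^2.$$

*Proof.* Write the revenue selected in round $t$ as $s_t+C_t$, its surplus plus its cost. Both terms are zero if nothing is selected. The update rule gives
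$$\sum_\tau B(\pi^{\mathrm{fin}}_\tau-p_0)=\beta\sum_tC_t.$$
Suppose the optimum uses a non-null option with revenue $f$, demand $x$ and interval $I$ in round $t$. If the round is skipped, then $f\le\delta B(\pi_t^{\mathrm{fin}}-p_0)$. Otherwise $f\le s_t+x\sum_{\tau\in I}\pi_\tau^{\mathrm{fin}}$, because prices only rise. Summing, and using feasibility of the optimum and (3), we get
$$\mathrm{OPT}\le\sum_ts_t+(1+\delta)\beta\sum_tC_t+\delta(\mathrm{OPT}+\varepsilon f_{\max}T).$$
Since $\beta\ge1$ and $\delta\le1/2$, the first claim follows.

For $x\le x_{\max}$, concavity of the logarithm gives $1+\beta x/B\ge(1+\beta x_{\max}/B)^{x/x_{\max}}$. Hence $\pi_t/p_0\ge(1+\beta x_{\max}/B)^{Y/x_{\max}}$ at the start of round $t$. Since the round is not skipped, $\pi_t/p_0<1+f_{\max}/(\delta Bp_0)=1+\Gamma/\delta^2$. $\square$

### B.1 PROOF OF THEOREM 4

**Step 1: Scalar prices.** Let $j=k$ for equal demands. For arbitrary demands with $k\ge2$, let $j=k-1$. Take
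$$\delta=\tfrac12,\qquad K=1+4\Gamma,\qquad \beta=\frac B{x_{\max}}\big(K^{1/j}-1\big)\ge\ln K\ge1.$$
By Lemma 2, $Y<jx_{\max}$ at every selection. In both cases this implies $Y\le(k-1)x_{\max}$, so we can accept every selected request. The ratio is $3\beta$. Since $B/x_{\max}\le3j$,
$$\beta\le3K^{1/j}\psi_j(\ln K)=O\big(\min\{k,\ln\Gamma\}\,\Gamma^{1/j}\big).$$

**Step 2: The decaying threshold.** Put $\theta_t=\theta_0+u_t$. Rule (4) gives $\theta_{t+1}\ge\sigma q^{a_t}\theta_t$. If $k$ requests were accepted in the $\lambda-1$ rounds before $t$, then $\theta_t\ge\theta_0\sigma^\lambda q^k=f_{\max}$, so request $t$ is rejected. The rule is therefore feasible.

Unrolling (4) gives
$$\sum_tu_t\le\frac{\sigma}{1-\sigma}(q-1)\,\mathrm{ALG}\le\kappa(q-1)\,\mathrm{ALG}.$$
Let $S$ be an optimal set of non-null requests. Either $\theta_0\le f_{\min}/2$ or $\theta_0=\varepsilon f_{\max}/2$, so $\theta_0|S|\le\frac12(\mathrm{OPT}+\varepsilon f_{\max}T)$. A rejected request has $f_t\le\theta_0+u_t$. Hence
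$$\mathrm{OPT}\le\mathrm{ALG}+\sum_tu_t+\theta_0|S|\le\kappa q\,\mathrm{ALG}+\tfrac12(\mathrm{OPT}+\varepsilon f_{\max}T).$$
The ratio is $2\kappa q\le4e\kappa\Gamma^{1/k}$. Steps 1 and 2 prove all the upper bounds.

**Step 3: Parameters for the lower bound.** Let $Q=\Gamma^{1/k}$. If $Q<36$, the lower bound follows from Theorem 3 and (2). Assume $Q\ge36$. With $\kappa'$ and $H$ as in (9), put $Q_1=(\kappa')^{1/k}$ and $Q_2=H^{1/k}$, so that $Q_1Q_2=Q$. Define
$$g=\max\{1,\lfloor Q_1/3\rfloor\},\qquad r=\max\{1,Q_2/3\},\qquad s=\min\{k,\lfloor\lambda/(k+1)\rfloor\}.$$
We have $Q_1/6\le g\le Q_1$ and $Q_2/3\le r\le Q_2$. Since one of $Q_1,Q_2$ is at least 6, it follows that $Q/18\le gr\le Q/3$. Also $s\ge1$ and $s\ge\min\{k,\kappa/4\}$.

For $0\le i\le k$, put
$$v_i=f_{\max}r^{i-k},\qquad \ell_i=s(1+g+\dots+g^{k-i}).$$
The values are admissible because $r^k\le H\le F$. We have $\ell_0\le s(2g)^k$. If $g=1$, then $\ell_0=s(k+1)\le\lambda$. If $g\ge2$, then $2g\le Q_1$, so $\ell_0\le k\kappa'\le\lambda$.

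**Step 4: The adversary.** A *level-$i$ frame* consists of $\ell_i$ rounds throughout which the algorithm holds $i$ earlier jobs. In each of its first $s$ rounds, the adversary offers a request with revenue $v_i$ and demand $x_{\max}$ that lasts until the frame ends. It stops these offers as soon as one is accepted. In that event, the last $\ell_i-s=g\ell_{i+1}$ rounds form $g$ frames of level $i+1$. All other requests are null. At level $k$ the algorithm is full and cannot accept. Because the algorithm is deterministic, this sequence can be fixed in advance.

Suppose $\alpha\le s(gr-1)$. We claim that, on the requests of a level-$i$ frame, the offline revenue minus $\alpha$ times the online revenue is at least $sv_i$. If no offer is accepted, the optimum takes all $s\le k$ offers. Otherwise it uses only the subframes, and downward induction gives a difference of at least
$$gsv_{i+1}-\alpha v_i\ge sv_i.$$

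Fill the horizon with level-0 frames. Then
$$\frac{\mathrm{OPT}-\alpha\,\mathrm{ALG}}T\ge\frac{sv_0}{\ell_0}\ge\frac{f_{\max}}{(2gr)^k}\ge\frac{3f_{\max}}{2\Gamma}.$$
This contradicts (1), since $\varepsilon\le1/\Gamma$. Therefore
$$\alpha^\star_{\det}\ge s(gr-1)\ge sQ/36=\Omega\big(\min\{\kappa,k\}\,\Gamma^{1/k}\big).\qquad\square$$

## C PROOFS FOR RESULTS IN SECTION 6

### C.1 PROOF OF THEOREM 5

Applying the cyclic algorithm to the most valuable option of each menu gives ratio $\kappa$.

For the other bound, run Algorithm 2 with $\beta=1$ and $\delta=1/(\ln\Gamma+2)$. If demands are equal, first replace $B$ by $kx_{\max}$. Since $\ln(1+y)\ge y/(1+y/2)$ for $y\ge0$, Lemma 2 gives, at every selection,
$$Y\le A'B,\qquad A'=\Big(1+\frac1{2k}\Big)\ln\Big(1+\frac\Gamma{\delta^2}\Big).$$

Give each selected option weight $z_t=1$, and give all other rounds weight 0. Apply steps 4–5 of Algorithm 1 with the seed interval $[0,cA'+2)$. Step 3 of Appendix A.2 uses only the load bound (8) and $z_t\le1$, so it applies with $A'$ in place of $A$. The allocation is feasible and has expected revenue $V/(cA'+2)$. By Lemma 2, its ratio is
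$$\frac{1+\delta}{1-\delta}(cA'+2)\le c\Big(1+\frac1{2k}\Big)\big(\ln\Gamma+2\ln(\ln\Gamma+2)\big)+O(1).$$
The better of the two algorithms has ratio $O(\min\{\kappa,\ln\Gamma\})$, which is $O(\Psi)$ by (2). $\square$
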